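\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\qbox}[1]{\quad\hbox{#1}\quad}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wbx}{\hfill$\square$}

\begin{document}

\title{Exact Convergence Rate of the Accelerated Backward Forward Method for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the exact worst-case rate of the accelerated backward forward method for convex composite optimization. The result holds for every step size up to $1/L$, and for a class of inertial parameters that contains the usual choices and allows arbitrary restarts. It sharpens the bound of Wang and Peypouquet at every iteration, proves the rate $\frac{2L\|x_0-x^*\|^2}{N^2+7N}$ conjectured by Taylor, Hendrickx and Glineur, and shows that the method has a strictly better worst case than FISTA. It follows from a family of sharp inequalities coupling the function value gap with the distance to a minimizer. We also prove that the iterates converge weakly for the whole class, and that no fixed choice of the step size and the inertial sequence improves on the asymptotic constant $2L$.
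\end{abstract}

\section{Introduction}
Let $f:H\to\R$ be a convex $L$-smooth function on a real Hilbert space $H$, and let $g:H\to\R\cup\{\infty\}$ be proper, convex and lower-semicontinuous. We are concerned with the problem
\begin{equation}\label{Problem}
\min_{x\in H}F(x)=f(x)+g(x).
\end{equation}
Its optimal value is written $F^*$, and its set of solutions $\mathcal S$ is supposed to be nonempty. As usual, $\prox_g(z)=\argmin_{x\in H}\{g(x)+\frac12\|x-z\|^2\}$.

The best known accelerated method for \eqref{Problem} is FISTA \cite{BT}, which extends Nesterov's method \cite{Nesterov}:
\begin{equation}\label{FISTA}\tag{FISTA}
\left\{
\begin{aligned}
y_{k+1}&=\prox_{sg}\left(x_k-s\nabla f(x_k)\right),\\
x_{k+1}&=y_{k+1}+\lambda_{k+1}(y_{k+1}-y_k).
\end{aligned}
\right.
\end{equation}
Here $s\in\left(0,\frac1L\right]$, and the inertial parameters are commonly given, for $k\ge0$, by
\begin{equation}\label{E: alpha}
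\lambda_{k+1}=\frac{k}{k+\alpha},\qquad\alpha\ge3,
\end{equation}
or by
\begin{equation}\label{E: t}
\lambda_{k+1}=\frac{t_k-1}{t_{k+1}},\qquad t_0=1,\qquad t_{k+1}=\frac{m+\sqrt{m^2+4t_k^2}}{2},\qquad m\in(0,1].
\end{equation}
Taylor, Hendrickx and Glineur \cite[Algorithm FPGM2]{THG} moved the proximal step after the extrapolation, and obtained the accelerated {\it backward forward} method
\begin{equation}\label{ABF}\tag{ABF}
\left\{
\begin{aligned}
y_{k+1}&=x_k-s\nabla f(x_k),\\
z_{k+1}&=y_{k+1}+\lambda_{k+1}(y_{k+1}-y_k)+\tfrac{\lambda_{k+1}s}{\gamma_k}(z_k-x_k),\\
x_{k+1}&=\prox_{\gamma_{k+1}g}(z_{k+1}),
\end{aligned}
\right.
\end{equation}
with $\gamma_k=(1+\lambda_k)s$. We always assume that $\lambda_k\ge0$ and $\lambda_1=0$, so the only initial datum is an arbitrary point $x_0\in H$.

On the basis of numerical performance estimation (see \cite{DT}), it was conjectured in \cite[Table 1]{THG} that, for $s=\frac1L$, $\alpha=3$ and $\dist(x_0,\mathcal S)\le R$, the largest function value gaps after $N$ iterations are
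\begin{equation}\label{E: conjecture}
\frac{2LR^2}{N^2+5N+2}\quad\hbox{for \eqref{FISTA}},\qquad\quad\frac{2LR^2}{N^2+7N}\quad\hbox{for \eqref{ABF}}.
\end{equation}
Suh, Yoon, Nguyen, Ying and Ma \cite{Peppy} recently proved the first formula, along with the exact rates of Nesterov's method when $g=0$. To our knowledge, the second formula has remained open. The convergence theory of \eqref{ABF} is due to Wang and Peypouquet \cite{WP}. They use the rule \eqref{E: t} after one preliminary forward backward step, which amounts to running \eqref{ABF} with the parameters $(0,\lambda_1,\lambda_2,\dots)$. In our indexing, their main result \cite[Theorem 2]{WP} reads
\begin{equation}\label{E: WP}
F(x_{k+1})-F^*\le\frac{\|x_0-x^*\|^2}{2st_k^2},\qquad k\ge0,\quad x^*\in\mathcal S.
\end{equation}
They also show that the iterates converge weakly. Since \eqref{E: WP} is the classical guarantee for \eqref{FISTA}, it does not distinguish the two methods. Smaller constants than those in \eqref{E: conjecture} are available for other algorithms, whose coefficients depend on the number of iterations, such as OptISTA \cite{OptISTA} and the proximal optimized gradient method \cite{THG,BA}.

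In this paper, we compute the worst case of \eqref{ABF} exactly. Let $sD_N$ be the distance that the method travels in $N$ iterations on an affine function of unit slope. Under a growth condition on the inertial parameters, we show that
$$F(x_N)-F^*\le\frac{\|x_0-x^*\|^2}{4sD_N},$$
and that equality can occur for each $N$. The condition covers \eqref{E: alpha}, \eqref{E: t}, the setting of \cite{WP}, and all their restarted versions. This proves the second formula in \eqref{E: conjecture}, and gives a strict advantage of \eqref{ABF} over \eqref{FISTA} whenever $\lambda_N>0$. It also replaces the constant in \eqref{E: WP} by the best possible one. The gain is of lower order if $m=1$, and amounts asymptotically to a factor $\frac{m(1+m)}{2}$ in general. The same argument bounds the distance to the minimizers, and extends the weak convergence of the iterates to the whole class.

The class of parameters is introduced in Section \ref{Sec: parameters}. The technical work is done in Section \ref{Sec: estimations}, where we construct a system of weights and estimate the function value gap. The exact rate and its consequences are presented in Section \ref{Sec: rate}, and the iterates are studied in Section \ref{Sec: iterates}. Section \ref{Sec: lower} contains lower bounds that apply to all parameters. Some final comments are given in Section \ref{Sec: conclusions}.

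\section{Affine objectives and admissible parameters}\label{Sec: parameters}
Given $(\lambda_k)_{k\ge1}$, set
\begin{equation}\label{E: d}
d_1=1,\qquad d_{k+1}=1+\lambda_{k+1}d_k,\qquad D_0=0,\qquad D_k=d_1+\dots+d_k.
\end{equation}
As long as the gradients computed by \eqref{ABF} are all equal to a vector $v$, and the proximal steps do not move their arguments, we have $x_{k+1}-x_k=\lambda_{k+1}(x_k-x_{k-1})-sv$, whence
\begin{equation}\label{E: affine}
z_k=x_k=x_0-sD_kv.
\end{equation}
Thus $d_k\ge1$ is the normalized speed of the method on an affine function. We say that $(\lambda_k)_{k\ge1}$ is {\it admissible} if
\begin{equation}\label{A}\tag{A}
d_{k+1}\le d_k+\frac14+\frac{3}{64d_k}\qbox{for all}k\ge1.
\end{equation}
Observe that \eqref{A} forces $\lambda_k<1$.

\begin{remark}\label{Rem: restart}
If $\lambda_{k+1}=0$, then $d_{k+1}=1$, and \eqref{ABF} starts afresh from $x_k$. Hence, any concatenation of initial segments of admissible sequences is admissible. In particular, one may insert a zero at the beginning of an admissible sequence.
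\end{remark}

Admissibility can be checked on the increments of $\frac1{1-\lambda_k}$, a quantity used by Attouch and Cabot \cite{AC} in the study of forward backward methods.

\begin{lemma}\label{Lem: admissible}
Suppose that $\lambda_k<1$, and that $n_k=\frac1{1-\lambda_k}$ satisfies
\begin{equation}\label{E: n}
n_{k+1}\le n_k+\frac13+\frac1{12n_k}\qbox{for all}k\ge1.
\end{equation}
Then, $(\lambda_k)_{k\ge1}$ is admissible. This is the case for the rules \eqref{E: alpha} and \eqref{E: t}.
\end{lemma}

\begin{proof}
We claim that $d_k\ge\frac34n_{k+1}-\frac1{16}$. This holds for $k=1$, because $n_1=1$ and $n_2\le\frac{17}{12}$. If it holds for $k-1$, then
$$d_k\ge1+\Big(1-\frac1{n_k}\Big)\Big(\frac34n_k-\frac1{16}\Big)=\frac34\Big(n_k+\frac13+\frac1{12n_k}\Big)-\frac1{16}\ge\frac34n_{k+1}-\frac1{16}.$$
The claim gives $d_{k+1}-d_k=1-\frac{d_k}{n_{k+1}}\le\frac14+\frac{3}{64d_k+4}$, and \eqref{A} follows.

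For \eqref{E: alpha}, we have $n_{k+1}-n_k=\frac1\alpha\le\frac13$. For \eqref{E: t}, write $h_k=t_k-t_{k-1}$ and $\omega(h)=\frac{h^2}{1+h}$. Then $t_k=n_k(1+h_k)$, and the identity $t_k^2-mt_k=t_{k-1}^2$ yields
$$h_k=\frac{m}{1+\sqrt{1-m/t_k}}\qbox{and}h_k=\frac m2+\frac{h_k^2}{2t_k}=\frac m2+\frac{\omega(h_k)}{2n_k}.$$
Therefore, $(h_k)$ decreases, and $t_k=(1+\frac m2)n_k+\frac12\omega(h_k)$. Also, $h_1=\frac{mt_1}{1+t_1}\le\frac{5m}{8}$, since $t_1\le\frac53$. On $[0,\infty)$, the function $\omega$ is increasing, convex and $1$-Lipschitz, with $\omega(0)=0$. It follows that $\omega(h_k)\le m\,\omega(\frac58)\le\frac m4$, and that
$$\Big(1+\frac m2\Big)(n_{k+1}-n_k)=h_{k+1}+\frac{\omega(h_k)-\omega(h_{k+1})}2\le h_k\le\frac m2\Big(1+\frac1{4n_k}\Big).$$
As $\frac{m}{2+m}\le\frac13$, we obtain \eqref{E: n}.
\end{proof}

\section{Estimations for the weights and the function value gap}\label{Sec: estimations}
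In this section, we fix an admissible sequence, an integer $N\ge1$ and a number $\Phi\ge2D_N$. We run the recursion \eqref{E: d} backwards, by setting
\begin{equation}\label{E: p}
p_{N+1}=0,\qquad p_k=1+\lambda_{k+1}p_{k+1}\quad(0\le k\le N),\qquad P_0=0,\qquad P_k=p_1+\dots+p_k.
\end{equation}
Note that $p_0=p_N=1$. With $\phi_k=\Phi-D_k$, the weights attached to $g$ and $f$ are, respectively,
$$b_k=\frac{P_k}{\phi_k}\quad(0\le k\le N)\qbox{and}c_k=\frac{P_k+1}{\phi_k}\quad(0\le k\le N-1),$$
completed by $c_{-1}=0$ and $c_N=b_{N+1}=b_N$. Our first goal is to show that the numbers
\begin{align*}
a_k&=(1+\lambda_k)(b_k-b_{k-1})-\lambda_{k+1}(b_{k+1}-b_k)&&(1\le k\le N),\\
\Gamma_k&=\phi_kP_{k-1}-(d_k-1)P_k-\frac{\lambda_k^2P_k^2}{c_{k-2}}&&(2\le k\le N)
\end{align*}
are nonnegative.

\begin{remark}
If $\lambda_k\equiv0$ and $\Phi=2N$, then $b_k=\frac{k}{2N-k}$ and $c_k=\frac{k+1}{2N-k}$ for $k<N$. These weights are known from the exact analysis of the gradient, proximal point and proximal gradient methods; see \cite{DT,THG} and \cite[Section 4.1]{Peppy}.
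\end{remark}

\begin{lemma}\label{Lem: sequences}
Write $\Delta_k=D_N-D_k$. For $1\le k\le N$, we have:
\begin{itemize}
\item[(i)] $P_k=D_{k-1}+d_kp_k$, and in particular $P_N=D_N$;
\item[(ii)] $D_{k-1}\ge(d_k-1)(2d_k+\frac34)$;
\item[(iii)] $\lambda_kd_k\le\min\{d_{k-1},d_k\}-\frac12$, if $k\ge2$;
\item[(iv)] $p_k\le\dfrac{2d_k(\Delta_k+d_k)}{\Delta_k+2d_k^2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Items (i) and (ii) are clear for $k=1$. For $k\ge2$, write $d=d_k$, $e=d_{k-1}$ and $\lambda=\lambda_k=\frac{d-1}{e}$. Since $dp_k=p_k+e(p_{k-1}-1)$, item (i) follows by induction. Next, we have
\begin{equation}\label{E: de}
8d^2-5d\le8e^2-e.
\end{equation}
Indeed, the left-hand side increases with $d\ge1$. At $d=e+\frac14+h$, with $h=\frac3{64e}$, it equals $8e^2-e-h(1-8h)$. Now, \eqref{E: de} can be rewritten as $(d-1)(2d+\frac34)\le(e-1)(2e+\frac34)+e$, which gives (ii) by induction.

For (iii), if $d\le e$, then $\lambda d\le d-1$. If $d>e$, then \eqref{E: de} gives $8d(d-1)\le8e^2-4e$, that is, $\lambda d\le e-\frac12$.

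Item (iv) is an equality for $k=N$. If it holds for some $k\ge2$, then
$$p_{k-1}-1=\lambda p_k\le\frac{2\lambda d\,\Delta_{k-1}}{\Delta_{k-1}+d(2d-1)}\le\frac{(2e-1)\Delta_{k-1}}{\Delta_{k-1}+2e^2},$$
which is (iv) for $k-1$. The last inequality follows by cross-multiplication from $2\lambda d\le2e-1$ and from
$$d(2d-1)(2e-1)-4\lambda de^2=d(2e-2d+1)\ge0.\qedhere$$
\end{proof}

By (i), we have $b_N=D_N/\phi_N\le1$ and $c_{N-1}=D_N/\phi_{N-1}\le c_N$. Hence, both $(b_k)$ and $(c_k)$ are nondecreasing, with values in $[0,1]$. We shall need the following elementary inequalities.

\begin{lemma}\label{Lem: scalar}
Let $d,e\ge1$ satisfy $d\le e+\frac14+\frac3{64e}$, and set
$$\nu=\frac3{32d+6},\qquad\chi=d-\frac12-\nu,\qquad\beta=\frac{3d}{16d+3},\qquad K=d+e-1.$$
Then, $e(K-\chi)\ge\chi^2$ and $eK(\beta+\chi)+\beta\chi^2\ge(K+1)\chi^2$.
\end{lemma}

\begin{proof}
We have $0<\nu<\frac2{25}$ and $\chi\ge\frac25$. Since $d\nu=\frac{3-6\nu}{32}$, we also have
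$$\beta=\frac{3(1-2\nu)}{16}\qbox{and}\nu\chi=\frac3{32}-\frac{11}{16}\nu-\nu^2\ge\frac1{36}.$$
From $32d+6\le32e+\frac{31}2\le48e$, we get $\frac3{64e}\le\frac34\nu$. Consequently,
$$e\ge\chi+\zeta\qbox{and}K\ge2\chi-\zeta',\qbox{where}\zeta=\frac{1+\nu}4,\quad\zeta'=\frac{1-5\nu}4\in(0,\chi).$$
The first inequality follows from
$$e(K-\chi)-\chi^2\ge(\chi+\zeta)(\chi-\zeta')-\chi^2=\frac32\nu\chi-\zeta\zeta'=\frac{5-50\nu-76\nu^2}{64}>0.$$
For the second one, we use $e(\beta+\chi)-\chi^2\ge(\beta+\zeta)\chi+\beta\zeta>0$, to obtain
\begin{align*}
&64\big[eK(\beta+\chi)+\beta\chi^2-(K+1)\chi^2\big]\\
&\qquad\ge64\big[(2\chi-\zeta')\big((\beta+\zeta)\chi+\beta\zeta\big)-(1-\beta)\chi^2\big]\\
&\qquad=(4-40\nu)\chi^2-(1-31\nu+22\nu^2)\chi-\tfrac34(1-5\nu)(1-2\nu)(1+\nu)\\
&\qquad\ge\tfrac35\chi+\tfrac{15}4\nu+13\nu\chi-\tfrac34,
\end{align*}
where the last step uses $\chi^2\ge\frac25\chi$, $22\nu^2\le2\nu$ and $(1-2\nu)(1+\nu)\le1$. Finally, $\frac35\chi+\frac{15}4\nu\ge3\sqrt{\nu\chi}\ge\frac12$ and $13\nu\chi>\frac14$.
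\end{proof}

\begin{proposition}\label{Prop: signs}
We have $a_k\ge0$ for $1\le k\le N$, and $\Gamma_k\ge0$ for $2\le k\le N$.
\end{proposition}

\begin{proof}
Since $(b_k)$ is nondecreasing and $b_{N+1}=b_N$, it suffices to prove that
\begin{equation}\label{E: signs}
\Gamma_k\ge0\qbox{and}\lambda_k(b_k-b_{k-1})\le b_{k-1}-b_{k-2}
\end{equation}
for $2\le k\le N$. Both are obvious if $\lambda_k=0$, so we assume that $\lambda=\lambda_k>0$. We use the notation of Lemma \ref{Lem: scalar} with $d=d_k>1$ and $e=d_{k-1}$, and we set
$$\rho=\frac{p_k}{P_k},\qquad\varepsilon=\frac1{\phi_k},\qquad Y=\frac{1-\rho}{d-1},\qquad E=(d-1)\Big(2d+\frac34\Big),\qquad Z=E+2d^2.$$
Observe that $Z=(4d+\frac34)\chi\le4d^2$ and $\phi_k\ge2\Delta_k+D_k\ge2\Delta_k+E+d$. In particular, $Z\Delta_k+2d^2(E+d)\le2d^2\phi_k$. Items (i), (ii) and (iv) of Lemma \ref{Lem: sequences} now give
\begin{align*}
\rho=\frac1{d+D_{k-1}/p_k}\le\frac{2d(\Delta_k+d)}{Z\Delta_k+2d^2(E+d)}
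&=\frac{2d}Z-\frac{2d^2(2d-1)E}{Z\,[Z\Delta_k+2d^2(E+d)]}\\
&\le\frac{2d-(2d-1)E\varepsilon}{Z}.
\end{align*}
As $Z-2d=(d-1)(4d+\frac34)$ and $(2d-1)E=(d-1)(Z+\frac34d)$, this means that
\begin{equation}\label{E: Y}
Y\ge\frac{1+\beta\varepsilon}{\chi}+\varepsilon.
\end{equation}

We begin with $\Gamma_k$. Using $d-1=\lambda e$ and $p_{k-1}=1+\lambda p_k$, we find
$$P_{k-1}=\lambda eYP_k,\qquad P_{k-2}+1=P_{k-1}-\lambda p_k=\lambda(KY-1)P_k,\qquad\phi_{k-2}=\phi_k\big(1+(K+1)\varepsilon\big).$$
Hence, $KY-1>0$ and
$$\Gamma_k=\lambda\phi_kP_k\left[e(Y-\varepsilon)-\frac{1+(K+1)\varepsilon}{KY-1}\right].$$
The bracket is nonnegative because, by \eqref{E: Y} and Lemma \ref{Lem: scalar},
\begin{align*}
\chi^2e(Y-\varepsilon)(KY-1)&\ge(1+\beta\varepsilon)\big[e(K-\chi)+eK(\beta+\chi)\varepsilon\big]\\
&\ge\chi^2+\big[\beta\chi^2+eK(\beta+\chi)\big]\varepsilon\ \ge\ \chi^2\big(1+(K+1)\varepsilon\big).
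\end{align*}

We turn to the second part of \eqref{E: signs}. Since $\chi\le d-\frac12$, inequality \eqref{E: Y} implies that $\rho+(d-1)\varepsilon\le\frac1{2d-1}$. Together with $\phi_k\ge E\ge2(d-1)$, this gives
\begin{equation}\label{E: b_increment}
(2d-1)\frac{b_k-b_{k-1}}{b_k}=(2d-1)\frac{\rho+d\varepsilon}{1+d\varepsilon}\le\frac{1+(2d-1)\varepsilon}{1+d\varepsilon}\le1+(d-1)\varepsilon\le\frac32.
\end{equation}
On the other hand, $\phi_{k-2}(b_{k-1}-b_{k-2})=p_{k-1}+eb_{k-1}$ and $\phi_k(b_k-b_{k-1})=p_k+db_{k-1}$. Therefore,
\begin{align*}
\phi_{k-2}\big[b_{k-1}-b_{k-2}-\lambda(b_k-b_{k-1})\big]
&=1+(e-\lambda d)b_{k-1}-\lambda(d+e)(b_k-b_{k-1})\\
&\ge b_k+\tfrac12b_{k-1}-\big(2d-\tfrac32\big)(b_k-b_{k-1})\\
&=\tfrac32b_k-(2d-1)(b_k-b_{k-1}),
\end{align*}
where we have used $b_k\le1$ and Lemma \ref{Lem: sequences}(iii). The last expression is nonnegative by \eqref{E: b_increment}.
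\end{proof}

We now come to the algorithm. For $k\ge1$, set
$$\xi_k=\frac{z_k-x_k}{\gamma_k}\in\partial g(x_k),\qquad\sigma_k=(1+\lambda_k)\xi_k-\lambda_k\xi_{k-1},\qquad w_k=y_{k+1}-y_k.$$
Here and below, terms carrying one of the vanishing factors $\lambda_1$, $b_0$ or $c_{-1}$ are omitted. The first two lines of \eqref{ABF} give
\begin{equation}\label{E: dynamics}
s\big(\sigma_k+\nabla f(x_k)\big)=-w_k+\lambda_kw_{k-1},\qquad k\ge1.
\end{equation}
Following \cite{WP}, we associate with each $u\in\dom g$ the nonnegative quantities
\begin{align*}
\psi_k=\psi_k(u)&=\langle\nabla f(x_k),x_k-u\rangle-f(x_k)+f(u),&&k\ge0,\\
\eta_k=\eta_k(u)&=\langle\xi_k,x_k-u\rangle-g(x_k)+g(u),&&k\ge1.
\end{align*}
The next proof starts from the one-step inequalities used in \cite[Proposition 1]{WP}, but combines them with different weights for $f$ and $g$. The resulting quadratic form becomes diagonal once $x_k-u$ is divided by $\phi_k$, which is a trajectory of the form \eqref{E: affine}. This is the ground state substitution familiar from Hardy inequalities (see \cite{FS}).

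\begin{proposition}\label{Prop: gap}
Consider algorithm \eqref{ABF} with $s\in\left(0,\frac1L\right]$. For every $u\in\dom g$, we have
\begin{equation}\label{E: gap}
sb_N\big(F(x_N)-F(u)\big)+s\sum_{k=0}^N(c_k-c_{k-1})\psi_k+s\sum_{k=1}^Na_k\eta_k+\frac{\Phi-2D_N}{2\phi_N^2}\|x_N-u\|^2\le\frac{\|x_0-u\|^2}{2\Phi}.
\end{equation}
\end{proposition}

\begin{proof}
Replacing $(f,g,s)$ by $(sf,sg,1)$ does not change the iterates, so we may assume that $s=1$ and that $f$ is $1$-smooth. After a translation and the addition of constants, we may also assume that $u=0$ and $f(0)=g(0)=0$. Define
$$q_k=\frac{x_k}{\phi_k}\quad(0\le k\le N),\qquad q_{N+1}=q_N,\qquad\delta_k=q_k-q_{k-1},\qquad T_k=P_kq_k-P_{k-1}q_{k-1}.$$
Thus $T_k=b_kx_k-b_{k-1}x_{k-1}$ for $1\le k\le N$, while $\delta_{N+1}=T_{N+1}=0$.

For $k\ge2$, the convexity of $g$ and the monotonicity of $\partial g$ give
$$\langle\sigma_k,x_k-x_{k-1}\rangle\ge g(x_k)-g(x_{k-1}).$$
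Convexity also gives $\langle\xi_{k-1},x_k\rangle\le g(x_k)+\eta_{k-1}$ for $k\ge2$, so that, for all $k\ge1$,
$$\langle\sigma_k,x_k\rangle\ge g(x_k)+(1+\lambda_k)\eta_k-\lambda_k\eta_{k-1}.$$
We multiply these two inequalities by $b_{k-1}$ and $b_k-b_{k-1}$, respectively, and sum over $k$:
\begin{equation}\label{E: g_sum}
b_Ng(x_N)+\sum_{k=1}^Na_k\eta_k\le\sum_{k=1}^N\langle\sigma_k,T_k\rangle.
\end{equation}
Write $r_k=\nabla f(x_k)-\nabla f(x_{k-1})$. As $f$ is convex and $1$-smooth, we have (see \cite[Theorem 18.15]{BC})
$$\langle\nabla f(x_k),x_k-x_{k-1}\rangle\ge f(x_k)-f(x_{k-1})+\tfrac12\|r_k\|^2.$$
We multiply this by $c_{k-1}$, add the identity $\langle\nabla f(x_k),x_k\rangle=f(x_k)+\psi_k$ multiplied by $c_k-c_{k-1}$, and sum over $k$. Since $c_kx_k=b_kx_k+q_k$ for $0\le k<N$, and $c_N=b_N$, we obtain
\begin{equation}\label{E: f_sum}
\begin{aligned}
b_Nf(x_N)+\sum_{k=0}^N(c_k-c_{k-1})\psi_k
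&\le\sum_{k=0}^N\langle\nabla f(x_k),c_kx_k-c_{k-1}x_{k-1}\rangle-\sum_{k=1}^N\frac{c_{k-1}}2\|r_k\|^2\\
&=\sum_{k=1}^N\Big[\langle\nabla f(x_k),T_k\rangle-\langle r_k,q_{k-1}\rangle-\frac{c_{k-1}}2\|r_k\|^2\Big].
\end{aligned}
\end{equation}
Let $\Lambda$ be the sum of the left-hand sides of \eqref{E: g_sum} and \eqref{E: f_sum}. By \eqref{E: dynamics},
$$\sum_{k=1}^N\langle\sigma_k+\nabla f(x_k),T_k\rangle=-\sum_{k=1}^N\langle w_k,T_k-\lambda_{k+1}T_{k+1}\rangle.$$
We have $T_k=p_kq_k+P_{k-1}\delta_k$ and $T_{k+1}=p_{k+1}q_k+P_{k+1}\delta_{k+1}$. In view of \eqref{E: p},
$$T_k-\lambda_{k+1}T_{k+1}=q_k+P_{k-1}\delta_k-\lambda_{k+1}P_{k+1}\delta_{k+1}=q_{k-1}+X_k,$$
where $X_k=(P_{k-1}+1)\delta_k-\lambda_{k+1}P_{k+1}\delta_{k+1}$. Since $w_k=x_k-x_{k-1}-r_k$, the terms $\langle r_k,q_{k-1}\rangle$ cancel, and we are left with
\begin{equation}\label{E: Lambda}
\Lambda\le\sum_{k=1}^N\Big[-\langle x_k-x_{k-1},q_{k-1}+X_k\rangle+\langle r_k,X_k\rangle-\frac{c_{k-1}}2\|r_k\|^2\Big]\le-\sum_{k=1}^NQ_k,
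\end{equation}
where
$$Q_k=\langle x_k-x_{k-1},q_{k-1}+X_k\rangle-\frac{\|X_k\|^2}{2c_{k-1}}.$$

To expand $Q_k$, we use $x_k-x_{k-1}=\phi_{k-1}\delta_k-d_kq_k$ and $P_{k-1}+1=c_{k-1}\phi_{k-1}$. The products $\langle\delta_k,\delta_{k+1}\rangle$ cancel, and we get
\begin{align*}
Q_k&=-d_k\|q_k\|^2+(\phi_{k-1}-d_kP_{k-1})\langle q_k,\delta_k\rangle+\frac{\phi_{k-1}(P_{k-1}-1)}2\|\delta_k\|^2\\
&\quad+(d_{k+1}-1)P_{k+1}\langle q_k,\delta_{k+1}\rangle-\frac{\lambda_{k+1}^2P_{k+1}^2}{2c_{k-1}}\|\delta_{k+1}\|^2.
\end{align*}
We sum over $k$, shift the index in the second line (recall that $d_1=1$ and $\delta_{N+1}=0$), and substitute
$$2\langle q_k,\delta_k\rangle=\|q_k\|^2-\|q_{k-1}\|^2+\|\delta_k\|^2,\qquad2\langle q_{k-1},\delta_k\rangle=\|q_k\|^2-\|q_{k-1}\|^2-\|\delta_k\|^2.$$
The coefficient of $\frac12\|\delta_k\|^2$ is $0$ for $k=1$, and $\Gamma_k$ for $k\ge2$. By Lemma \ref{Lem: sequences}(i), the coefficient of $\frac12(\|q_k\|^2-\|q_{k-1}\|^2)$ is
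$$\phi_{k-1}-d_kP_{k-1}+(d_k-1)P_k=\phi_{k-1}+d_kp_k-P_k=\Phi-2D_{k-1}.$$
Combined with $-d_k\|q_k\|^2$, these last terms telescope, and so
$$\sum_{k=1}^NQ_k=\frac{\Phi-2D_N}2\|q_N\|^2-\frac\Phi2\|q_0\|^2+\frac12\sum_{k=2}^N\Gamma_k\|\delta_k\|^2.$$
The last sum is nonnegative by Proposition \ref{Prop: signs}. Hence, \eqref{E: Lambda} implies \eqref{E: gap}.
\end{proof}

\section{Exact convergence rate for convex problems}\label{Sec: rate}
Given $L$, $s$ and $(\lambda_k)_{k\ge1}$, the worst-case constant of \eqref{ABF} after $N$ iterations is
$$W_N=\sup\frac{F(x_N)-F^*}{\dist(x_0,\mathcal S)^2},$$
where the supremum runs over all instances $(H,f,g)$ of \eqref{Problem} and all $x_0\notin\mathcal S$. Our main result is the following:

\begin{theorem}\label{Thm: main}
Let $f:H\to\R$ be convex and $L$-smooth, let $g:H\to\R\cup\{\infty\}$ be proper, convex and lower-semicontinuous, and let $F=f+g$. Run algorithm \eqref{ABF} from any $x_0\in H$, with $s\in\left(0,\frac1L\right]$ and an admissible sequence $(\lambda_k)_{k\ge1}$. For every $N\ge1$, $u\in\dom g$ and $\tau\in[0,1]$, we have
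\begin{equation}\label{E: main}
2sD_N\big(F(x_N)-F(u)\big)+(1-\tau)\|x_N-u\|^2\le\frac{\|x_0-u\|^2}{1+\tau}.
\end{equation}
In particular, for every $x^*\in\mathcal S$,
\begin{equation}\label{E: rate}
F(x_N)-F^*\le\frac{\|x_0-x^*\|^2}{4sD_N}.
\end{equation}
For each $N$ and $\tau$, equality holds in \eqref{E: main} for a problem in $H=\R$, with $u\in\mathcal S$ and $x_0\ne u$, in which $g$ is an indicator function. Moreover, $W_N=\frac1{4sD_N}$.
\end{theorem}

\subsection{Proof of Theorem \ref{Thm: main}}
For $\tau\in(0,1]$, we apply Proposition \ref{Prop: gap} with $\Phi=(1+\frac1\tau)D_N$, so that $\phi_N=D_N/\tau$ and $b_N=\tau$. The two sums in \eqref{E: gap} are nonnegative, by the monotonicity of $(c_k)$ and Proposition \ref{Prop: signs}. Discarding them, we get
$$s\tau\big(F(x_N)-F(u)\big)+\frac{\tau(1-\tau)}{2D_N}\|x_N-u\|^2\le\frac{\tau}{2(1+\tau)D_N}\|x_0-u\|^2,$$
which is \eqref{E: main}. The case $\tau=0$ follows by continuity, and $\tau=1$ gives \eqref{E: rate}.

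For the equality, we use the constrained linear example of \cite[Section 4.2]{THG}. Let $H=\R$, let $g$ be the indicator function of $[0,\infty)$, and take
\begin{equation}\label{E: example}
f(x)=vx,\qquad v=\frac{\tau}{(1+\tau)sD_N},\qquad x_0=1,\qquad u=0.
\end{equation}
Since $1-sD_kv>0$ for $k\le N$, the projections are inactive, and \eqref{E: affine} gives $x_N=\frac1{1+\tau}$. The left-hand side of \eqref{E: main} is then $\frac{2\tau+(1-\tau)}{(1+\tau)^2}=\frac1{1+\tau}$. For $\tau=1$, we have $\mathcal S=\{0\}$ and $F(x_N)-F^*=\frac1{4sD_N}$, which determines $W_N$.\wbx

\subsection{Consequences for the usual parameters}

\begin{corollary}\label{Cor: usual}
Let $s\in\left(0,\frac1L\right]$.
\begin{itemize}
\item[(i)] For the rule \eqref{E: alpha}, we have
$$W_N=\frac{\alpha+1}{2sN(N+2\alpha+1)}.$$
In particular, $W_N=\frac{2L}{N^2+7N}$ if $\alpha=3$ and $s=\frac1L$, as conjectured in \cite{THG}.
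\item[(ii)] If the rule \eqref{E: alpha} with $\alpha=3$ is restarted, so that the first $N$ iterations form cycles of lengths $N_1,\dots,N_J$, then
$$W_N=\frac{2}{s\sum_{j=1}^JN_j(N_j+7)}.$$
\item[(iii)] Let $(\lambda_k)$ be given by \eqref{E: t}, and let $(D_k)$ be the associated sequence. For the parameters $(0,\lambda_1,\lambda_2,\dots)$ used in \cite{WP}, and every $k\ge0$, we have
$$W_{k+1}=\frac1{4s(1+D_k)}\le\frac{m(1+m)}{4s(t_k^2+m^2+m-1)}\le\frac1{2s(t_k^2+1)}.$$
The ratio of $W_{k+1}$ to the constant $\frac1{2st_k^2}$ in \eqref{E: WP} tends to $\frac{m(1+m)}2$ as $k\to\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
All these sequences are admissible, by Lemma \ref{Lem: admissible} and Remark \ref{Rem: restart}. For \eqref{E: alpha}, induction gives $d_k=\frac{k+\alpha}{\alpha+1}$, whence $D_N=\frac{N(N+2\alpha+1)}{2(\alpha+1)}$. This proves (i) and (ii).

In (iii), the initial zero adds one term equal to $1$ to the sum in \eqref{E: d}, which gives the equality. The numbers $\ell_k=(1+m)d_k-t_k$ satisfy
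$$\ell_1=1+m-t_1\in[0,1]\qbox{and}t_{k+1}\ell_{k+1}=(t_k-1)\ell_k+t_{k+1}-t_k,$$
so $\ell_k\in[0,1]$ for all $k\ge1$. Since $m(t_1+\dots+t_k)=t_k^2-1$, we deduce that
$$0\le D_k-\frac{t_k^2-1}{m(1+m)}\le k.$$
The remaining assertions follow, because $m(1+m)\le2$ and $t_k\sim\frac{mk}2$.
\end{proof}

\begin{remark}
Apply \eqref{FISTA}, with the same parameters, to the example \eqref{E: example} with slope $v=\frac1{2s(D_{N-1}+1)}$. Its output is $y_N=1-s(D_{N-1}+1)v=\frac12$, so its worst-case constant is at least $\frac1{4s(D_{N-1}+1)}$. For admissible parameters, this is strictly larger than $W_N$ whenever $\lambda_N>0$.
\end{remark}

\begin{remark}
The right-hand side of \eqref{A} increases with $d_k\ge1$. Hence, the sequence for which \eqref{A} is always an equality minimizes every $W_N$ among admissible sequences. It has $\lambda_2=\frac{19}{64}$, while \eqref{E: alpha} and \eqref{E: t} have $\lambda_2\le\frac5{17}$ by \eqref{E: n}. Its worst case is therefore strictly better than theirs for all $N\ge2$.
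\end{remark}

\begin{remark}
For $\tau=1$, inequality \eqref{E: main} bounds $F(x_N)$ by a Moreau envelope of $F$ at $x_0$:
$$F(x_N)\le\min_{u\in H}\Big\{F(u)+\frac{\|x_0-u\|^2}{4sD_N}\Big\}.$$
For methods without inertia, Moreau envelopes are used to bound the last iterate in \cite{CR}. If $g=0$ and $s=\frac1L$, inserting $F(u)\le F^*+\frac L2\|u-x^*\|^2$ gives $F(x_N)-F^*\le\frac{L\|x_0-x^*\|^2}{4D_N+2}$. For the rule \eqref{E: t} with $m=1$, this is the bound of \cite[Theorem 5.2]{Peppy}. If $\lambda_k\equiv0$, then \eqref{E: rate} is the known exact rate of the proximal gradient method \cite{TV}.
\end{remark}

\section{Boundedness and weak convergence of the iterates}\label{Sec: iterates}
We now let $N$ vary, and write $p_k^N$ for the numbers in \eqref{E: p}. For $0\le k\le N$, we have $p_k^N=1+\sum_{j=k+1}^N\lambda_{k+1}\cdots\lambda_j$, so $p_k^N$ is at least $1$, and is nondecreasing in $N$. For $u\in\mathcal S$, define
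$$\Sigma_N(u)=s\sum_{k=0}^{N-1}p_k^N\big(\psi_k(u)+\eta_{k+1}(u)\big).$$

\begin{proposition}\label{Prop: bounded}
Under the hypotheses of Theorem \ref{Thm: main}, let $u\in\mathcal S$. Then, $\|x_N-u\|\le\|x_0-u\|$ for all $N$, and $\Sigma_N(u)$ has a finite limit as $N\to\infty$.
\end{proposition}

\begin{proof}
The first assertion follows from \eqref{E: main} with $\tau=0$. For the second one, fix $N$ and let $\Phi\to\infty$. Then, $\Phi(c_k-c_{k-1})\to p_k^N$ for $0\le k<N$, and $\Phi a_k$ tends to
\begin{equation}\label{E: p_shift}
(1+\lambda_k)p_k^N-\lambda_{k+1}p_{k+1}^N=1+\lambda_kp_k^N=p_{k-1}^N,\qquad1\le k\le N.
\end{equation}
All the terms on the left-hand side of \eqref{E: gap} are nonnegative. Multiplying by $\Phi$ and passing to the limit, we obtain $\Sigma_N(u)\le\frac12\|x_0-u\|^2$. Since $\Sigma_N(u)$ is nondecreasing in $N$, it converges.
\end{proof}

To identify the limit of the iterates, we subtract the quantities attached to two minimizers, as was done with energy sequences in \cite{JR,BFN,WP}.

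\begin{theorem}\label{Thm: weak}
Under the hypotheses of Theorem \ref{Thm: main}, there is $x^*\in\mathcal S$ such that, as $k\to\infty$,
$$x_k\rightharpoonup x^*,\qquad\nabla f(x_k)\to\nabla f(x^*),\qquad y_k\rightharpoonup x^*-s\nabla f(x^*),\qquad z_k+\gamma_k\nabla f(x^*)\rightharpoonup x^*.$$
\end{theorem}

\begin{proof}
Multiply \eqref{E: dynamics} by $p_k^N$ and sum over $1\le k\le N$. By \eqref{E: p} and \eqref{E: p_shift}, this gives
$$s\sum_{k=1}^N\big(p_{k-1}^N\xi_k+p_k^N\nabla f(x_k)\big)=-\sum_{k=1}^Nw_k=y_1-y_{N+1}.$$
As $p_0^N=p_N^N=1$, it follows that $x_0-x_N=s\sum_{k=0}^{N-1}p_k^N\big(\nabla f(x_k)+\xi_{k+1}\big)$. For $u,u'\in\mathcal S$, we have $F(u)=F(u')$, and so
$$\Sigma_N(u)-\Sigma_N(u')=\langle x_N-x_0,u-u'\rangle.$$
By Proposition \ref{Prop: bounded}, $\langle x_N,u-u'\rangle$ converges, and $(x_k)$ is bounded. Its weak cluster points belong to $\mathcal S$, in view of \eqref{E: rate}, the inequality $D_N\ge N$, and the weak lower-semicontinuity of $F$. If $u$ and $u'$ are two of them, then $\langle u,u-u'\rangle=\langle u',u-u'\rangle$, whence $u=u'$. Thus $x_k\rightharpoonup x^*$ for some $x^*\in\mathcal S$.

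Next, $\frac1{2L}\|\nabla f(x_k)-\nabla f(x^*)\|^2\le\psi_k(x^*)$, which is summable by Proposition \ref{Prop: bounded}. This gives the limits of $\nabla f(x_k)$ and $y_k$. In particular, $w_k\rightharpoonup0$, and \eqref{E: dynamics} shows that $\sigma_k\rightharpoonup-\nabla f(x^*)$. Since $\xi_k=\frac{\sigma_k+\lambda_k\xi_{k-1}}{1+\lambda_k}$ and $\lambda_k<1$, we have, for each $v\in H$,
$$|\langle\xi_k+\nabla f(x^*),v\rangle|\le\tfrac12|\langle\xi_{k-1}+\nabla f(x^*),v\rangle|+o(1).$$
Hence $\xi_k\rightharpoonup-\nabla f(x^*)$, and the last assertion follows from $z_k=x_k+\gamma_k\xi_k$ and $\gamma_k\le2s$.
\end{proof}

\section{Lower bounds for arbitrary parameters}\label{Sec: lower}
In this section, we drop the restrictions on the parameters. A second obstruction then becomes visible: the last step may overshoot the minimizer.

\begin{theorem}\label{Thm: lower}
Consider algorithm \eqref{ABF} with any $s>0$, and any nonnegative sequence $(\lambda_k)_{k\ge1}$ with $\lambda_1=0$. For every $N\ge1$, we have
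\begin{equation}\label{E: lower}
W_N\ge\max\left\{\frac1{4sD_N},\ \frac L2\left(\frac{sLd_N-1}{sLD_{N-1}+1}\right)^2\right\}.
\end{equation}
As a consequence:
\begin{itemize}
\item[(i)] If $d_k/k\to\kappa\in(0,\infty)$ and $4\kappa sL>1$, then $W_N>\frac1{4sD_N}$ for all large $N$.
\item[(ii)] In all cases, $\limsup_{N\to\infty}N^2W_N\ge2L$.
\end{itemize}
\end{theorem}

\begin{proof}
The first bound comes from \eqref{E: example} with $\tau=1$, which uses no condition on the parameters. For the second one, take
$$H=\R,\qquad g=0,\qquad f(x)=x+\frac L2\min\{x,0\}^2,\qquad x_0=sD_{N-1}.$$
Then $\mathcal S=\{-\frac1L\}$, and $f'=1$ on $[0,\infty)$. By \eqref{E: affine}, $x_k=s(D_{N-1}-D_k)$ for $k\le N$. Thus $x_N=-sd_N$, and $F(x_N)-F^*=\frac L2(sd_N-\frac1L)^2$, while $\dist(x_0,\mathcal S)=sD_{N-1}+\frac1L$. This proves \eqref{E: lower}.

In (i), we have $D_N\sim\frac\kappa2N^2$. The two terms in \eqref{E: lower} are then equivalent to $\frac1{2\kappa sN^2}$ and $\frac{2L}{N^2}$, respectively, and the latter is larger.

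If (ii) were false, there would be $\theta\in(0,2)$ such that $W_N\le\frac{L\theta^2}{2N^2}$ for all large $N$. The two bounds in \eqref{E: lower} would give
$$D_N\ge\frac{N^2}{2sL\theta^2}\qbox{and}d_N\le\frac\theta ND_{N-1}+\mathcal O(1).$$
Then $D_N/D_{N-1}\le1+\frac\theta N+\mathcal O(N^{-2})$, and so $D_N=\mathcal O(N^\theta)$. This contradicts the quadratic growth of $D_N$.
\end{proof}

\begin{remark}
Item (i) shows that the two thresholds in Theorem \ref{Thm: main} are sharp. For $s=\frac1L$, the number $\frac14$ in \eqref{A} cannot be increased, and Corollary \ref{Cor: usual}(i) is false for $0<\alpha<3$. For $\alpha=3$, or $m=1$, we have $\kappa=\frac14$, so \eqref{E: rate} fails for large $N$ as soon as $s>\frac1L$. We do not claim that the coefficient $\frac3{64}$ is optimal.
\end{remark}

\begin{remark}
Condition \eqref{A} cannot be replaced by the classical requirements $\lambda_{k+1}=\frac{t_k-1}{t_{k+1}}$ and $t_{k+1}^2-t_{k+1}\le t_k^2$. Indeed, follow \eqref{E: t} with $m=1$ up to $t_{N-1}$, and then set $t_N=1$. As $N\to\infty$, we get $d_N\sim D_{N-1}\sim\frac{N^2}8$. The first term in \eqref{E: lower} tends to $0$, whereas the second one tends to $\frac L2$.
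\end{remark}

\section{Conclusions}\label{Sec: conclusions}
For $s\le\frac1L$ and admissible inertial parameters, the worst-case constant of \eqref{ABF} is exactly $\frac1{4sD_N}$, and the iterates converge weakly to a minimizer. This gives the optimal form of the convex rate in \cite{WP}, and settles the conjecture of \cite{THG} for this method. The classical choices $\alpha=3$ and $m=1$, with $s=\frac1L$, have $W_N\sim\frac{2L}{N^2}$, and no fixed step size and nonnegative inertial sequence achieve a smaller asymptotic constant. The exact value of $W_N$ outside this range of parameters is not determined here.

\begin{thebibliography}{99}

\bibitem{BT} Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM Journal on Imaging Sciences \textbf{2}(1), 183--202 (2009)

\bibitem{Nesterov} Nesterov, Y.: A method for solving the convex programming problem with convergence rate $\mathcal O(1/k^2)$. Soviet Mathematics Doklady \textbf{27}(2), 372--376 (1983)

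\bibitem{THG} Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case performance of first-order methods for composite convex optimization. SIAM Journal on Optimization \textbf{27}(3), 1283--1313 (2017)

\bibitem{DT} Drori, Y., Teboulle, M.: Performance of first-order methods for smooth convex minimization: a novel approach. Mathematical Programming \textbf{145}, 451--482 (2014)

\bibitem{Peppy} Suh, J.J., Yoon, T., Nguyen, E.D.H., Ying, B., Ma, S.: Peppy: An AI-assisted workflow for tight convergence analysis of optimization algorithms. arXiv:2609.35762 (2026)

\bibitem{WP} Wang, Z., Peypouquet, J.: Accelerated backward forward method for convex optimization. arXiv:2604.26420 (2026)

\bibitem{OptISTA} Jang, U., Das Gupta, S., Ryu, E.K.: Computer-assisted design of accelerated composite optimization methods: OptISTA. Mathematical Programming (2025)

\bibitem{BA} Bok, J., Altschuler, J.M.: Optimized methods for composite optimization: a reduction perspective. arXiv:2506.23756 (2025)

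\bibitem{AC} Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM Journal on Optimization \textbf{28}(1), 849--874 (2018)

\bibitem{FS} Frank, R.L., Seiringer, R.: Non-linear ground state representations and sharp Hardy inequalities. Journal of Functional Analysis \textbf{255}(12), 3407--3430 (2008)

\bibitem{BC} Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)

\bibitem{CR} Condat, L., Richt\'arik, P.: Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent. arXiv:2611.32428 (2026)

\bibitem{TV} Teboulle, M., Vaisbourd, Y.: An elementary approach to tight worst case complexity analysis of gradient based methods. Mathematical Programming \textbf{201}, 63--96 (2023)

\bibitem{JR} Jang, U., Ryu, E.K.: Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513 (2025)

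\bibitem{BFN} Bo\c{t}, R.I., Fadili, J., Nguyen, D.-K.: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025)

\end{thebibliography}

\end{document}
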